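\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsfonts,amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sa}{\mathfrak{s}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\zn}[1]{\|#1\|_\zeta}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\nor}{nor}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title[Random convex bodies spanned by proportionally many points]{Asymptotic normality for random convex bodies spanned by proportionally many points with independent coordinates}
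\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be an $n\times N$ matrix whose entries are independent copies of a symmetric random variable with variance one and finite moments of all orders. A central limit theorem is proved for the log-volume of the image $XK$ of a convex body $K\subset\R^N$, as $n\to\infty$ with $N=O(n)$. No smoothness or symmetry of $K$ is required, only a non-degeneracy condition. If $\liminf N/n>1$, this condition holds for the regular simplex, for the convex $\ell_p$-balls and for a suitable linear image of every convex body. The variance is explicit and depends on the entries only through their fourth moment. Discrete entries are allowed. In particular, if $n/N\to\alpha\in(0,1)$, the log-volume of the convex hull of $N$ random vertices of the $n$-cube is asymptotically normal with variance $-\frac12\ln(1-\alpha)-\frac\alpha2$.
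\end{abstract}

\maketitle

\section{Introduction and main results}

\subsection{Motivation}

Let $X_1,\dots,X_N$ be random points in $\R^n$, let $X$ be the matrix with these columns, and let $K\subset\R^N$ be compact and convex. The random set
\[
XK=\Bigl\{\sum_{j=1}^Nx_jX_j:x\in K\Bigr\},
\]
studied by Paouris and Pivovarov \cite{PP}, is the convex hull of the points if $K=\conv\{e_1,\dots,e_N\}$, a zonotope if $K$ is a cube, and an ellipsoid if $K$ is a ball. For points with independent and identically distributed (i.i.d.) symmetric coordinates with subexponential tails, Alonso-Guti\'errez et al.\ \cite{Source} showed that $\ln\vol_n(XK)$ is asymptotically normal if $N=n\to\infty$. They also treated the convex hull of $n+1$ points. In both cases the volume is a multiple of a single determinant, so the theorem of Nguyen and Vu \cite{NV} applies and the shape of $K$ has no influence on the fluctuations.

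The published limit theorems known to us fall into two groups. In the first, the dimension grows and the volume is given by a determinant. This group includes weaker moment assumptions \cite{BPZ,LSSX}, other random simplices \cite{GHT,HJP} and, through linear spectral statistics, images of well-conditioned ellipsoids \cite{NY}. In the second, $n$ is fixed and $N\to\infty$, as for Gaussian polytopes \cite{BV} and for projections of cubes and $\ell_p$-balls \cite{PPZ,PTT}. For random $\pm1$-polytopes in growing dimension, the volume is estimated up to a factor $C^n$ in \cite{GH,LPRT}. Concentration of the volume radius of random orthogonal projections of general bodies is studied in \cite{PPV}.

Here we determine the limit law when the number of points exceeds the dimension by a constant factor. The volume of a random polytope is then a sum of determinants over a random family of faces, and this family depends discontinuously on $X$. For non-Gaussian coordinates there is no rotation invariance, and for discrete ones the points need not be in general position.

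\subsection{Main results: general convex bodies}

The letter $G$ denotes a matrix with $N$ columns and independent standard Gaussian entries. For matrices, $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ are the Hilbert--Schmidt product and norm. If $\dim K\ge n$ and $G$ has $n$ rows, put
\[
P(K):=\frac{\E[\vol_n(GK)(G^TG-nI)]}{\E\vol_n(GK)}.
\]
This is the gradient at $T=I$ of the logarithm of the $n$th intrinsic volume of $TK$. By Lemma \ref{lem:conc} below, $0\preceq P(K)\preceq I$ and $\tr P(K)=n$. For two such sets $K,L$ and a random variable $\xi$, let
\[
q(K,L):=\frac1n\ip{P(K)}{P(L)},\qquad d(K,L):=\frac1n\sum_{j=1}^NP(K)_{jj}P(L)_{jj},
\]
\[
\Gamma(K,L):=-\frac12\ln\bigl(1-q(K,L)\bigr)+\frac{\E\xi^4-3}{4}\,d(K,L).
\]
We consider $N=N(n)$ and compact convex sets $K_n\subset\R^N$ of dimension at least $n$ with
\begin{equation}\label{eq:H}
\limsup_{n\to\infty}N/n<\infty\qquad\text{and}\qquad\limsup_{n\to\infty}q(K_n,K_n)<1.
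\end{equation}

\begin{thm}[CLT for random convex bodies]\label{thm:main}
Let $\xi$ be symmetric, with variance one and finite moments of all orders, and let $X$ be an $n\times N$ matrix of independent copies of $\xi$. Assume \eqref{eq:H} and put
\[
S(K_n):=\ln\vol_n(XK_n)-\ln\E\vol_n(XK_n)+\tfrac12\Gamma(K_n,K_n).
\]
\begin{enumerate}
\item[i)] The ratio $\E\vol_n(XK_n)/\E\vol_n(GK_n)$ stays bounded away from $0$ and $\infty$.
\item[ii)] $S(K_n)/\sqrt{\Gamma(K_n,K_n)}\overset{d}{\longrightarrow}\mathcal N(0,1)$, as $n\to\infty$.
\item[iii)] Let $L_n\subset\R^N$ also satisfy \eqref{eq:H}. If $\Gamma(K_n,K_n)$, $\Gamma(K_n,L_n)$ and $\Gamma(L_n,L_n)$ converge, then $(S(K_n),S(L_n))$ converges in distribution to the centred Gaussian vector with these limits as covariances.
\end{enumerate}
\end{thm}

For $q=q(K,K)$ one always has $n/N\le q\le1$. Since $\E\xi^4\ge1$ and $d(K,K)\le q$, also $\Gamma(K,K)\ge q^2/4$, so the variance in ii) is of order one. The case $N=n$ of \cite{Source} has $q=1$, where $\Gamma$ is infinite and the variance is of order $\ln n$. The theorem does not cover $q\to1$ or $N/n\to\infty$.

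\subsection{Main results: random polytopes and zonotopes}

The matrix $P(K)$ commutes with the linear isometries of $K$. Hence $P(B_p^N)=\frac nNI$ for $1\le p\le\infty$. For the simplex $\conv\{e_1,\dots,e_N\}$ it is $\frac n{N-1}$ times the projection onto $(1,\dots,1)^\perp$. Moreover, for $n<N$ every convex body in $\R^N$ has a linear image with $P=\frac nNI$, obtained by minimizing the $n$th intrinsic volume over $SL_N$; see \cite{GM}. Applying Theorem \ref{thm:main} with $L_n=B_2^N$ gives the following.

\begin{cor}\label{cor}
Let $X$ be as in Theorem \ref{thm:main} and $n/N\to\alpha\in(0,1)$. Let $K_n$ be $\conv\{e_1,\dots,e_N\}$, or $B_p^N$ with $1\le p\le\infty$, or any convex body with $P(K_n)=\frac nNI$. Then
\[
\ln\frac{\vol_n(XK_n)}{\E\vol_n(XK_n)}\overset{d}{\longrightarrow}\mathcal N\Bigl(-\frac{\sigma^2}2,\sigma^2\Bigr),\qquad\sigma^2=-\frac12\ln(1-\alpha)+\frac{\E\xi^4-3}4\,\alpha.
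\]
Moreover, there are numbers $a_n>0$ such that $\vol_n(XK_n)/(a_n\sqrt{\det XX^T})\to1$ in probability.
\end{cor}

Thus, up to a factor $1+o(1)$, the volumes of the convex hull, the symmetric convex hull and the zonotope of the same points are deterministic multiples of each other. Table \ref{tab} lists some cases.

\begin{table}[t]
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c||c|}
\hline
law of the points&$\E\xi^4$&$\sigma^2$\\\hline\hline
uniform on $\{-1,1\}^n$&$1$&$-\frac12\ln(1-\alpha)-\frac12\alpha$\\\hline
uniform on $[-\sqrt3,\sqrt3]^n$&$9/5$&$-\frac12\ln(1-\alpha)-\frac3{10}\alpha$\\\hline
two-sided exponential coordinates&$6$&$-\frac12\ln(1-\alpha)+\frac34\alpha$\\\hline
\end{tabular}
\vspace{2mm}
\caption{Limiting variances in Corollary \ref{cor}.}\label{tab}
\end{table}

\subsection{Plan of the paper}

We replace the last $\eps n$ rows of $X$ by Gaussian rows and average over them. Section \ref{sec:main} reduces Theorem \ref{thm:main} to three statements about this operation. Section \ref{sec:gauss} shows that the averaging changes the volume little, and Section \ref{sec:clt} proves a central limit theorem for the averaged volume. Section \ref{sec:swap} shows that the replacement also changes the volume little. Its main step is that almost all surface area of the random polytope lies on facets whose normals are delocalized and have no arithmetic structure.

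\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

\subsection{Conventions and a reduction}

We drop the index $n$ from $K_n,L_n$ and take $n$ large. By continuity we may assume that $K$ and $L$ are $N$-dimensional polytopes. Fix $D$ with $N\le Dn$ and $q(K,K),q(L,L)\le1-1/D$. Passing to subsequences, we assume that all quantities $q(\cdot,\cdot)$ and $d(\cdot,\cdot)$ converge. Write $V(X):=\vol_n(XK)$ and $v:=\E V(G)$, and let $\sa_Q$ be the surface area measure of a polytope $Q$.

Constants $c,C>0$ may depend on $D$ and $\xi$. An event is \emph{overwhelming} if it fails with probability $O(n^{-p})$ for every $p$. We write $O_*(a)$ for a random variable whose $L^p$-norm is at most $C_pa$ for every $p<\infty$.

Fix all columns of $X$ except the $j$th, which we call $y$. Then $XK$ is the image of the polytope $\{(\sum_{l\ne j}x_lX_l,x_j):x\in K\}\subset\R^{n+1}$ under $(z,t)\mapsto z+ty$. Cauchy's projection formula gives
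\begin{equation}\label{eq:ridge}
V=V_0+\int_{\S^{n-1}\times\R}|\ip\theta y-s|\,\mu(d\theta,ds),
\end{equation}
where $V_0\ge0$ and $\mu\ge0$ do not depend on $y$. A facet with normal $(\theta,s)$ receives $\frac12(1+s^2)^{-1/2}$ times its volume as mass. By the coarea formula,
\begin{equation}\label{eq:marg}
\mu(\,\cdot\times\R)=\frac12\int_\R\sa_{X(K\cap\{x_j=t\})}\,dt.
\end{equation}
If $y$ has independent symmetric coordinates with variance one and bounded fourth moments, then $\E|\ip\theta y-s|\ge\max\{|s|,\E|\ip\theta y|\}\ge c(1+|s|)$. Hence
\begin{equation}\label{eq:bar}
\bar V:=V_0+\int(1+|s|)\,d\mu\le C\,\E_yV.
\end{equation}

Put $\varsigma:=n^{-1.05}$. Truncate $\xi$ at a suitable level $n^{o(1)}$, add an independent variable uniform on $[-\varsigma,\varsigma]$, and normalize the variance. This gives a symmetric variable $\zeta$ with $|\zeta|\le M=n^{o(1)}$, with each moment bounded uniformly in $n$, and with $\E(\xi-\zeta)^2\le C\varsigma^2$. By \eqref{eq:ridge} and \eqref{eq:bar}, passing from $\xi$ to $\zeta$ in one column changes $V$ by at most $C\varsigma\E V$ in $L^1$. Since $N\varsigma\to0$, \emph{we assume from now on that the entries of $X$ are copies of $\zeta$}. A random matrix or vector is called \emph{hybrid} if its entries are independent and each is either standard Gaussian or a copy of $\zeta$.

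\subsection{Three propositions}

Let $A$ be a $k\times N$ matrix of rank $k$, let $m=n-k$, and write $(A,G)$ for $A$ with $m$ Gaussian rows appended. Define
\[
\Phi(A):=\E_GV(A,G),\qquad P_A:=\frac{\E_G[V(A,G)(G^TG-mI)]}{\Phi(A)},\qquad q_A:=\frac{\|P_A\|^2}m.
\]
For $k=0$ these are $v$, $P(K)$ and $q(K,K)$.

\begin{prop}\label{prop:gauss}
One always has $\E_GV(A,G)^2\le n^C\Phi(A)^2$. If $m\ge c_0n$ and $q_A\le1-c_0$ for a fixed $c_0>0$, then, uniformly in $A$,
\[
\E_GV(A,G)^2\le\bigl((1-q_A)^{-1/2}+o(1)\bigr)\Phi(A)^2.
\]
\end{prop}

In the next two statements $\eps\in(0,\frac12)$ is fixed, $b=\lfloor\eps n\rfloor$, and $A$ consists of the first $n-b$ rows of $X$.

\begin{prop}\label{prop:clt}
The variables $\ln\Phi(A)-\E\ln\Phi(A)$ formed with $K$ and with $L$ are jointly asymptotically Gaussian, with covariances given by the limits of
\[
\Gamma_\eps:=-\tfrac12\ln\bigl(1-(1-\eps)q\bigr)+\tfrac14(\E\xi^4-3)(1-\eps)d.
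\]
Moreover, $\E\Phi(A)^3\le C_\eps v^3$, and the event $q_A\le2D\eps$ is overwhelming.
\end{prop}

\begin{prop}\label{prop:swap}
Every hybrid $n\times N$ matrix $X'$ satisfies $\E V(X')\ge cv$ and $\E V(X')^2\le Cv^2$. Moreover, with $C$ independent of $\eps$,
\[
\E\bigl(V(X)-\Phi(A)\bigr)^2\le\E\bigl(V(A,G)-\Phi(A)\bigr)^2+\bigl(C\sqrt\eps+o(1)\bigr)v^2.
\]
\end{prop}

\subsection{Conclusion of the proof}

Part i) is contained in Proposition \ref{prop:swap}, which also gives $\E\Phi(A)\ge cv$ and $\E\Phi(A)^2\le Cv^2$. Let $\eps<1/(4D)$. On $\{q_A\le2D\eps\}$ we use the second bound of Proposition \ref{prop:gauss}. On the complement we use the first bound, H\"older's inequality and Proposition \ref{prop:clt}. This yields $\E(V(A,G)-\Phi(A))^2\le(C\eps+o(1))v^2$, and hence
\begin{equation}\label{eq:close}
\limsup_{n\to\infty}\E\Bigl(\frac{V(X)}{\E V(X)}-\frac{\Phi(A)}{\E\Phi(A)}\Bigr)^2\le C\sqrt\eps.
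\end{equation}
The variables $\Phi(A)/v$ are bounded in $L^2$ and have means bounded below, and their centred logarithms are tight. So $\E\ln(\Phi(A)/v)$ is bounded, and uniform integrability gives $\ln\E\Phi(A)=\E\ln\Phi(A)+\frac12\Gamma_\eps(K,K)+o(1)$. Thus $\Phi(A)/\E\Phi(A)$ has the asserted log-normal limit, jointly for $K$ and $L$, with $\Gamma_\eps$ in place of $\Gamma$. Letting $\eps\to0$ in \eqref{eq:close} proves ii) and iii).\hfill$\Box$

\section{Proof of Proposition \ref{prop:gauss}}\label{sec:gauss}

\subsection{A random face and its normal}

For an $m$-face $F$ of a polytope $Q\subset\R^N$, let $\nor F$ be its normal cone and $\Pi_F$ the orthogonal projection onto its direction space. We denote that space by $F$ as well, and $B|_F$ is the compression of a symmetric matrix $B$ to it. Define measures on pairs $(u,\Pi)$ by
\[
S_Q:=\sum_{\dim F=m}\vol_m(F)\,\mathcal H^{N-m}|_{\nor F}\otimes\delta_{\Pi_F},\qquad S_A:=\int_{\R^k}S_{K_y}\,dy,
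\]
where $K_y=\{x\in K:Ax=y\}$. They are homogeneous of degree $N-m$ in $u$, and $\Pi u=0$ on their support. Let $\phi$ be the standard Gaussian density, $\kappa_m$ the volume of $B_2^m$ and $\mathcal V_m$ the $m$th intrinsic volume. Then $\int\phi\,dS_Q=(2\pi)^{-m/2}\mathcal V_m(Q)$. Tsirelson's formula \cite{Ts} states that $\E\vol_m(GQ)=m!\kappa_m(2\pi)^{-m/2}\mathcal V_m(Q)$. By Fubini's theorem,
\begin{equation}\label{eq:Phi}
\Phi(A)=m!\,\kappa_m\int\phi(u)\,dS_A.
\end{equation}
For $S=S_Q$ or $S=S_A$ put $Z:=\int\phi\,dS$, let $\nu:=\phi S/Z$, and define
\[
e_w(u):=e^{\ip uw-|w|^2/2},\qquad\Psi(w):=\E_\nu e_w=\frac1Z\int\phi(u-w)\,dS.
\]
Under $\nu$, the variable $|u|^2$ is $\chi^2_{N-m}$-distributed and independent of $\Pi$.

Part i) of the next lemma is in the spirit of McMullen's relations for Minkowski tensors \cite{McM}. Part ii) is analogous to Huisken's monotonicity formula \cite{Hu}.

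\begin{lemma}\label{lem:psi}
\begin{enumerate}
\item[i)] If $f$ is a smooth vector field and $f,\nabla f$ grow at most exponentially, then $\E_\nu\ip u{f(u)}=\E_\nu\tr[(I-\Pi)\nabla f(u)]$.
\item[ii)] $\nabla\Psi(w)=-\E_\nu[\Pi w\,e_w]$. The function $\Psi$ is non-increasing along rays from $0$, and $e^{-|w|^2/2}\le\Psi(w)\le1$. In particular, $u$ is subgaussian. The fourth derivatives of $\Psi$ in unit directions are bounded by an absolute constant.
\item[iii)] Let $r\in\R^N$ have independent symmetric coordinates with variance one and bounded fourth moments. Then $\E\Psi(tr)\ge(1+t^2)^{-m/2}(1-CNt^4)$. If $m\ge c_0n$, then for all $t\in\R$ and $w\in\R^N$,
\begin{equation}\label{eq:decay}
\E\Psi(tr+w)\le e^{-cn\min\{t^2,1\}},
\end{equation}
where $c$ depends on $c_0$. For \eqref{eq:decay} one coordinate may have a different variance.
\end{enumerate}
\end{lemma}

\begin{proof}
i) Apply the divergence theorem to $\phi f$ on each cone $\nor F$. Its boundary consists of the cones $\nor F^+$ of the $(m+1)$-faces $F^+\supset F$, and the inner conormal is the outer unit normal $\mathbf n_{F,F^+}$ of $F$ in $F^+$. The boundary terms cancel by Minkowski's relation $\sum_{F\subset F^+}\vol_m(F)\mathbf n_{F,F^+}=0$.

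ii) Take $f=e_wa$ with $a$ constant. This gives the gradient formula, hence $\frac d{dt}\Psi(tw)=-t\,\E_\nu[|\Pi w|^2e_{tw}]$ and $\Psi\le\Psi(0)=1$. It also gives $\E_\nu u=0$, so the lower bound is Jensen's inequality. For $|a|=1$ the fourth derivative in direction $a$ is $\E_\nu[H_4(\ip{u-w}a)e_w]$, where $H_l$ is the $l$th Hermite polynomial. It is bounded because $\E_\nu[e^{\pm\ip{u-w}a}e_w]=e^{1/2}\Psi(w\pm a)$.

iii) Let $|t|\le1$, let $g$ be standard Gaussian, and let $p_j$ and $p$ be the densities of $g+tr_j$ and $\sqrt{1+t^2}g$. The function $|\phi^{(4)}|$ is dominated by a mixture of translates of $p$ of bounded mass. By Taylor's formula, $|p_j-p|\le p*\varpi_j$ for a measure $\varpi_j$ of mass at most $Ct^4$. For an exceptional coordinate the mass is at most $Ct^2$. We have $Z\,\E\Psi(tr+w)=\int\prod_jp_j(u_j-w_j)\,dS$, while by homogeneity
\[
\int\prod_jp(u_j-w_j)\,dS=Z(1+t^2)^{-m/2}\Psi\bigl(w/\sqrt{1+t^2}\bigr)\le Z(1+t^2)^{-m/2},
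\]
with equality for $w=0$. Expanding the product gives the lower bound, which is trivial unless $Nt^4\le1$. It also gives the upper bound $e^{CNt^4+Ct^2}(1+t^2)^{-m/2}$. This proves \eqref{eq:decay} for small $|t|$, and monotonicity along rays extends it to all $t$.
\end{proof}

\subsection{Concentration}

For symmetric $B$ with $\|B\|_\op\le\frac12$, define $\Phi_B(A)$ like $\Phi(A)$, but with Gaussian rows of covariance $\Sigma=(I-B)^{-1}$.

\begin{lemma}\label{lem:conc}
For $S=S_A$ we have $P_A=\E_\nu\Pi=I-\E_\nu uu^T$ and
\begin{equation}\label{eq:two}
\ln\Phi_B(A)=\ln\Phi(A)+\tfrac12\ip B{P_A}+O(\|B\|^2).
\end{equation}
Under $\nu$, for every symmetric $B$,
\begin{equation}\label{eq:conc}
\ip B{\Pi-P_A}=O_*(\|B\|),\qquad\ip{Bu}u-\ip B{I-P_A}=O_*(\|B\|).
\end{equation}
\end{lemma}

\begin{proof}
The map $\Sigma^{1/2}$ multiplies $\vol_m(F)$ by $\det(\Sigma|_F)^{1/2}$. It replaces $\nor F$ by $\Sigma^{-1/2}\nor F$, with Jacobian $(\det(\Sigma|_F)/\det\Sigma)^{1/2}$. Therefore
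\begin{equation}\label{eq:tilt}
\frac{\Phi_B(A)}{\Phi(A)}=\E_\nu\frac{\det(\Sigma|_F)}{\sqrt{\det\Sigma}}e^{\ip{Bu}u/2}=e^{O(\|B\|^2)}\,\E_\nu e^{\frac12\ip B{uu^T+2\Pi-I}}.
\end{equation}
Lemma \ref{lem:psi} i) gives $\E_\nu uu^T=I-\E_\nu\Pi$, so the gradient of \eqref{eq:tilt} at $B=0$ is $\frac12\E_\nu\Pi$. Differentiating the density of $G$ shows that it also equals $\frac12P_A$. Jensen's inequality now gives the lower bound in \eqref{eq:two}.

For the upper bound let $\mathcal E=\ker A\cap\Sigma^{-1/2}B_2^N$. By Steiner's formula in each fibre, $\Phi_B(A)\det(\Sigma|_{\ker A})^{-1/2}$ is the mixed volume of $n$ copies of $K$ and $N-n$ copies of $\mathcal E$, up to a factor independent of $B$. The support function of $\mathcal E$ at $x$ is $\min_a\ip{(I-B)(x+A^Ta)}{x+A^Ta}^{1/2}$, which is concave in $B$. By monotonicity of mixed volumes and the general Brunn--Minkowski theorem \cite[Section 7.4]{Sch}, the logarithm of this mixed volume is concave in $B$. So it lies below its tangent at $0$. Since $\ln\det(\Sigma|_{\ker A})$ is linear in $B$ up to $O(\|B\|^2)$, \eqref{eq:two} follows.

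Let $a_1$ and $a_2$ be the centred versions of $\ip{Bu}u$ and $\ip B\Pi$. Using \eqref{eq:two} and \eqref{eq:tilt} for $\pm B/(2\|B\|)$, we get $a_1+2a_2=O_*(\|B\|)$. For even $p$, Lemma \ref{lem:psi} i) with $f=a_1^{p-1}Bu$ gives $\E_\nu(a_1+a_2)a_1^{p-1}\le2p\,\E_\nu|Bu|^2a_1^{p-2}$, and $|Bu|=O_*(\|B\|)$ because $u$ is subgaussian. As $a_1=2(a_1+a_2)-(a_1+2a_2)$, H\"older's inequality yields $\|a_1\|_{L^p}^2\le C_p\|B\|^2+C_p\|B\|\|a_1\|_{L^p}$. This proves \eqref{eq:conc}.
\end{proof}

\subsection{Appending a row}

Put $Y_A(r):=\Phi(A,r)/\Phi(A)$. This is a seminorm in $r$ with Gaussian mean one, since $V$ is an integral of widths of fibres in the direction of any given row.

For almost every $s$, the $(m-1)$-faces of $Q\cap\{\ip rx=s\}$ are the sections of the $m$-faces $F$ of $Q$, and their normal cones are $\nor F+\R r$. Integrating the volume of such a section over $s$ gives $|\Pi_Fr|\vol_m(F)$. The map $(u,t)\mapsto u-tr$ contributes another Jacobian $|\Pi_Fr|$. So $S_{(A,r)}$ is the image of $|\Pi r|^2dS_A\,dt$ under $(u,\Pi,t)\mapsto(u-tr,\Pi-\Pi rr^T\Pi/|\Pi r|^2)$. With $c_m:=\kappa_{m-1}/(m\kappa_m)\sim(2\pi m)^{-1/2}$, we obtain from \eqref{eq:Phi} and Lemma \ref{lem:psi} ii)
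\begin{gather}
Y_A(r)=c_m\int_\R\E_\nu[|\Pi r|^2e_{tr}]\,dt=c_m\int_\R\frac{1-\Psi(tr)}{t^2}\,dt\le\frac{C|r|}{\sqrt m},\label{eq:Y}\\
Y_A(r)(P_{(A,r)}-P_A)=c_m\int_\R\E_\nu\bigl[\bigl(|\Pi r|^2(\Pi-P_A)-\Pi rr^T\Pi\bigr)e_{tr}\bigr]\,dt.\label{eq:P}
\end{gather}
By the Gaussian Poincar\'e inequality, $\E Y_A(g)^2\le1+C/m$ for a standard Gaussian row $g$. Appending the rows of $G$ one at a time proves the first claim of Proposition \ref{prop:gauss}.

\subsection{The second moment}

Let $\dim Q>m$ and let $X'$ be an $(m+1)\times N$ matrix with a density. Almost surely the facets of $X'Q$ are the sets $X'F$, where $F$ is an $m$-face with $X'^T\theta\in\nor F$ for some $\theta\in\S^m$. Both the Jacobian of $\theta\mapsto\Pi_FX'^T\theta$ and the ratio $\vol_m(X'F)/\vol_m(F)$ equal $\det(X'^TX'|_F)^{1/2}$. So the Kac--Rice formula \cite[Chapter 6]{AW}, which here is the linear Blaschke--Petkantschin formula, reads
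\begin{equation}\label{eq:KR}
\E\,\sa_{X'Q}(d\theta)=\Bigl(\int\E\bigl[\det(X'^TX'|_F)\,\delta(X'^T\theta-u)\bigr]\,dS_Q\Bigr)d\theta.
\end{equation}
The inner expectation stands for the density of $X'^T\theta$ at $u$ times the conditional expectation.

Now let $G$ have $m+1$ rows, let $\sa:=\int\sa_{GK_y}dy$, and write $q=q_A$. By \eqref{eq:KR}, the expected total mass of $\sa$ is $\omega_mm!Z$, where $\omega_m$ is the area of $\S^m$. The volume in Proposition \ref{prop:gauss} has the law of $\frac12\int|\ip\theta e|\,d\sa$, with $e$ independent and uniform on $\S^m$. For $\tau=\ip\theta{\theta'}$ we have $\E|\ip\theta e\ip{\theta'}e|\le(1+o(1))(1+\tau^2)(\E|\ip\theta e|)^2$. It therefore suffices to show
\begin{equation}\label{eq:pairs}
(\omega_mm!Z)^{-2}\,\E\iint(1+\tau^2)\,d\sa\,d\sa\le(1-q)^{-1/2}+o(1).
\end{equation}

For $|\tau|<1$ we apply the Gaussian Kac--Rice formula to pairs. Put $s=\sqrt{1-\tau^2}$ and condition on $G^T\theta=u$ and $G^T\theta'=u'$. The $m-1$ rows orthogonal to $\theta,\theta'$ remain standard Gaussian. So the product of the two determinants has conditional mean $s^{-4}|\Pi u'|^2|\Pi'u|^2(m-1)!^2\mathcal D$. Here $(m-1)!^2\mathcal D$ is the mean product of the squared determinants of these rows on $F\cap u'^\perp$ and on $F'\cap u^\perp$.

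Let $\gamma_i$ be the cosines of the principal angles between these two spaces, so that $\sum\gamma_i^2\le\ip\Pi{\Pi'}$. In principal bases the columns are $g_i$ and $\gamma_ig_i+(1-\gamma_i^2)^{1/2}g_i'$, with independent standard Gaussian $g_i,g_i'$. Multilinearity and $\E\chi_j^4=j(j+2)$ give
\[
\mathcal D=\E\frac{m(m+1)}{(m-l)(m-l+1)}\le m^2,
\]
where $l$ is a sum of independent Bernoulli variables with means $\gamma_i^2$.

The surface measure on pairs has $\tau$-marginal $\omega_m\omega_{m-1}s^{m-2}d\tau$, and $(u,u')$ has density $\phi(u)s^{-N}\phi((u'-\tau u)/s)$. Substitute $u'\to su'$ and $t=\tau/s$. The part $|\tau|<1$ of \eqref{eq:pairs} becomes
\begin{equation}\label{eq:int}
\frac{\omega_{m-1}}{\omega_mm^2}\int_\R(1+\tau^2)\sqrt{1+t^2}\;\E_{\nu\otimes\nu}\bigl[e_{tu}(u')|\Pi u'|^2|\Pi'u|^2\mathcal D\bigr]\,dt.
\end{equation}
By \eqref{eq:conc}, with overwhelming probability $|\Pi u'|^2$ and $|\Pi'u|^2$ equal $m(1-q)+O(n^{0.6})$, and $\ip\Pi{\Pi'}=mq+O(n^{0.6})$. On this event $\mathcal D\le(1-q)^{-2}+o(1)$ by Hoeffding's inequality.

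Let $t_0=C_0\sqrt{\ln n/n}$. For $|t|\le t_0$ we have $\E e_{tu}(u')^2\le\E e^{t^2|u|^2}\le n^C$, so the exceptional event contributes $O(n^{-p})$ for every $p$. The function $\psi(t):=\E_\nu\Psi(tu)$ satisfies $\psi'(t)=-t\,\E[|\Pi'u|^2e_{tu}(u')]$. Hence
\[
\psi(t)\le e^{-(1-o(1))m(1-q)t^2/2}+O(n^{-20}),\qquad|t|\le t_0.
\]
Since $\omega_{m-1}/\omega_m\sim\sqrt{m/2\pi}$, the range $|t|\le t_0$ contributes at most $(1-q)^{-1/2}+o(1)$ to \eqref{eq:int}.

Choose $C_0$ so that $\psi(\pm t_0/2)\le n^{-10}$. For $|t|>t_0$ use $|\Pi u'|\le|u'-tu|$ and $|x|^2\phi(x)\le CN\phi(x/\lambda)$, where $\lambda^2=1+1/N$. After rescaling $u'$ by $\lambda$, the expectation in \eqref{eq:int} is at most $CNm^2|\psi'(t/\lambda)/t|$. As $\psi$ is monotone on each half-line, this range contributes $O(n^{-8})$.

It remains to treat $\theta'=\pm\theta$. Let $w(u)$ be the integral over $y$ of the $m$-volume of the face of $K_y$ with outer normal $u$. For almost every $u\in\nor F$, the faces contributing to $w(\pm u)$ are parallel to $F$. Fatou's lemma gives $(2\pi)^{-m/2}w(\pm u)\le Z\lim_{t\to\infty}\Psi(\pm tu)$. As in \eqref{eq:KR}, these pairs have expected mass
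\[
\omega_mZ\,\E|\det G_m|^3\;\E_\nu[w(u)+w(-u)],
\]
where $G_m$ is an $m\times m$ Gaussian matrix. Since $\E|\det G_m|^3=(m+1)!\,m!\,\kappa_m(2\pi)^{-m/2}$, their contribution to \eqref{eq:pairs} is at most $Cm(\psi(t_0)+\psi(-t_0))=o(1)$.\hfill$\Box$

\section{Proof of Proposition \ref{prop:clt}}\label{sec:clt}

In this section constants may depend on $\eps$, and $r$ is a row of $N$ independent copies of $\zeta$.

\subsection{The effect of one random row}

Let $\bar Y\le C|\cdot|/\sqrt n$ be a seminorm with $\E\bar Y(r)\ge c$. Talagrand's inequality for convex Lipschitz functions \cite{Ta} gives $\bar Y(r)-\E\bar Y(r)=O_*(M/\sqrt n)$. Some coordinate vector has $\bar Y(e_j)\ge c/N$, and the density of $\zeta$ is at most $C/\varsigma$. So $\Pro(\bar Y(r)\le x)\le n^3x$. Together these facts give
\begin{equation}\label{eq:log}
\ln\frac{\bar Y(r)}{\E\bar Y(r)}=\frac{\bar Y(r)}{\E\bar Y(r)}-1+O_*(M^2/n)=O_*(M/\sqrt n).
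\end{equation}

Let $A$ be deterministic with $m\ge\eps n$, and put $Y_{A,B}(r):=\Phi_B(A,r)/\Phi_B(A)$. This is the function \eqref{eq:Y} for $\Sigma^{1/2}K$ and $A\Sigma^{-1/2}$, evaluated at $\Sigma^{-1/2}r$. Its mean under $\mathcal N(0,\Sigma)$ is one, so its standard Gaussian mean is of order one. By Lemma \ref{lem:psi} ii) and Lindeberg's replacement argument,
\begin{equation}\label{eq:mean}
|\E Y_{A,B}(r)-\E Y_{A,B}(g)|\le c_m\int\min\{1,CNt^4\}\frac{dt}{t^2}\le Cn^{-1/4}.
\end{equation}
In particular, \eqref{eq:log} applies to $Y_{A,B}$.

\begin{lemma}\label{lem:row}
Write $Y=Y_A(r)$, $P=P_A$ and $\Delta=P_{(A,r)}-P$. Uniformly in $A$ with $m\ge\eps n$:
\begin{enumerate}
\item[i)] $\|\Delta\|=O_*(1)$, and $\ip B{\Delta-\E\Delta}=O_*(n^{0.3})$ for deterministic $B$ with $\|B\|_\op\le1$;
\item[ii)] $\E\|\Delta+Prr^TP/m\|^2=o(1)$;
\item[iii)] $\Var\bigl(\ln Y-\ip{Pr}r/(2m)\bigr)=o(1/n)$ and $\E Y^3\le1+C/n$.
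\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:two}, $\frac12\ip B\Delta=\ln Y_{A,B}(r)-\ln Y+O(\|B\|^2)$. On the overwhelming event $\{|r|^2\le2N,\,Y\ge\frac12\}$, the right side is at most $C$ for all $\|B\|\le\frac12$, by \eqref{eq:Y}. Since always $\|\Delta\|\le2\sqrt n$, the first claim of i) follows. For the second, apply the same identity to $n^{-3/4}B$ and use \eqref{eq:log}.

\emph{Truncation.} The range $|t|>1$ contributes at most $n^C(\Psi(r)+\Psi(-r))$ to \eqref{eq:P}. The same bound holds for $|Y-\tilde Y|$, where
\[
\tilde Y:=2c_m+c_m\int_{-1}^1\frac{1-\Psi(tr)}{t^2}\,dt,\qquad\partial_j\tilde Y=c_m\int_{-1}^1\E_\nu[(\Pi r)_je_{tr}]\,dt.
\]
By \eqref{eq:decay} these errors are exponentially small in $L^2$.

The Efron--Stein and Jensen inequalities give $\Var f(r)\le\sum_j\E\,\partial_jf(r^j)^2$ for smooth $f$. Here $r^j$ is $r$ with its $j$th coordinate replaced by a uniform point between two copies $\zeta,\zeta'$, whose joint law is weighted by $(\zeta-\zeta')^2/2$. This coordinate is symmetric, is bounded by $M$ and has bounded moments. In the next two steps $r$ may have one such exceptional coordinate.

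\emph{Domination.} Put $t=s/\sqrt m$ and $[f]_s:=\E_\nu[f\cdot(e_{tr}+e_{-tr})/2]$. Up to the errors above, $Y\Delta$ and $m\partial_j\tilde Y$ equal $c_m\sqrt m\int_{|s|\le\sqrt m}[f]_s\,ds$ with
\[
f=\frac{|\Pi r|^2}m\tilde\Pi-\frac{\Pi rr^T\Pi}m\qquad\text{and}\qquad f=(\Pi r)_j,
\]
respectively, where $\tilde\Pi=\Pi-P$. Both are polynomially bounded, so we may restrict to the overwhelming event $|r|^2\le2N$. Since $e_w^p=e_{pw}e^{p(p-1)|w|^2/2}$, \eqref{eq:decay} gives
\[
\E[e_{tr}^p;\,|r|^2\le2N]\le e^{-cs^2}
\]
for a fixed $p>1$ close to one. For scalar $f$ we have $(\E_\nu fe_{tr})^2\le\E_\nu f^2e_{tr}$, because $\Psi\le1$. For matrix-valued $f$ we apply this to $\ip Bf$ with $\|B\|\le1$ and use \eqref{eq:conc}. By H\"older's inequality, $[f]_s$ has $L^2$-norm at most $Ce^{-cs^2}$ on this event. So it suffices to find the asymptotics of $[f]_s$ for fixed $s$. For fixed $s$, both $e_{tr}$ and $e^{t\ip ur}$ are $O_*(1)$.

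\emph{Fixed $s$.} The factor $e^{-t^2|r|^2/2}$ equals $e^{-s^2N/2m}+o(1)$ in every $L^p$. It remains to study $\mathsf c:=\cosh(t\ip ur)$. Let $(u',\Pi')$ be an independent copy of $(u,\Pi)$, and let $h(u):=e^{t^2|u|^2/2}$. On the overwhelming event $|u|_\infty,|u'|_\infty\le\ln n$, the vectors $x=t(\pm u\pm u')$ satisfy $\E_re^{\ip xr}=\exp(|x|^2/2+O(n^{-0.9}))$. Since $\ip u{u'}=O_*(\sqrt n)$,
\[
\E_r[\mathsf c\mathsf c']=h(u)h(u')\cosh(t^2\ip u{u'})+O_*(n^{-0.9})=h(u)h(u')+O_*(n^{-0.9}).
\]
Likewise $\E_r\mathsf c=h(u)+O_*(n^{-0.9})$. Hence $\E_\nu\mathsf c=\E_\nu h+o(1)$ in $L^2$, and therefore $[1]_s\to e^{-s^2/2}$.

Next, $\E_\nu[\tilde\Pi h]=0$ because $|u|$ is independent of $\Pi$, and $\ip{\tilde\Pi}{\tilde\Pi'}=O_*(\sqrt n)$ by \eqref{eq:conc}. So
\[
\E_r\|\E_\nu\tilde\Pi\mathsf c\|^2=\E\bigl[\ip{\tilde\Pi}{\tilde\Pi'}\,\E_r[\mathsf c\mathsf c']\bigr]=O(n^{-0.4}).
\]
Also $\|\E_\nu\tilde\Pi f\|\le C\|f\|_{L^2(\nu)}$ for scalar $f$, and $|\Pi r|^2/m=1+O_*(n^{-1/2})$. Thus $[|\Pi r|^2\tilde\Pi/m]_s\to0$ in $L^2$.

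The matrix $W:=(\Pi rr^T\Pi-Prr^TP)/m$ satisfies $\ip W{W'}=O_*(n^{-1/2})$. Indeed, each of $\ip{\Pi r}{\Pi'r}$, $\ip{\Pi r}{Pr}$ and $|Pr|^2$ equals $\|P\|^2+O_*(\sqrt n)$. Hence $[W]_s\to0$ in $L^2$.

Finally, let $a=\tilde\Pi e_j$ and $a'=\tilde\Pi'e_j$. Under the tilt by $e^{\ip xr}$ the coordinates of $r$ remain independent. Their mean vector is $x+o(1)$ in Euclidean norm, and their variances change by $o(1)$. Moreover $\ip ax=O_*(n^{-1/2})$, because $\ip au=-(Pu)_j$ and $u'$ is independent of $a$. Therefore
\[
\E_r[\ip ar\ip{a'}re^{\ip xr}]=(\E_\nu h)^2\,\E_r[\ip ar\ip{a'}r]+o(1)\qquad\text{in }L^1(\nu\otimes\nu).
\]
The main term has mean zero, as $\E_\nu a=0$. Thus $[(\tilde\Pi r)_j]_s\to0$ in $L^2$.

\emph{Conclusion.} Integrating over $s$, we find that $Y\Delta+Prr^TP/m\to0$ and $m\partial_j\tilde Y-(Pr)_j\to0$ in $L^2$, uniformly in $j$. The first relation, together with i) and $Y\to1$, gives ii). The second gives $\Var(Y-\ip{Pr}r/(2m))=o(1/n)$. In particular $\Var Y=O(1/n)$, and \eqref{eq:log} yields the first claim of iii).

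For a Gaussian row, $\E\Psi(tg)=(1+t^2)^{-m/2}$. So \eqref{eq:Y} gives
\begin{equation}\label{eq:drift}
\E Y-1=c_m\int\bigl((1+t^2)^{-m/2}-\E\Psi(tr)\bigr)\frac{dt}{t^2}.
\end{equation}
By Lemma \ref{lem:psi} iii) this is at most $CN/m^2$. As $\E|Y-\E Y|^3=o(1/n)$, the bound on $\E Y^3$ follows.
\end{proof}

\subsection{The martingale}

Now let $A$ have the rows $r_1,\dots,r_{n-b}$ of $X$, and put $m=b+1$. Appending the rows one at a time, Lemma \ref{lem:row} iii) gives $\E\Phi(A)^3\le Cv^3$. Let $\E_k$ be the conditional expectation given $r_1,\dots,r_k$, and put $\bar P_k:=\E_kP_A$. We first show that
\begin{equation}\label{eq:init}
\|\bar P_0-\tfrac bnP(K)\|^2=o(n).
\end{equation}

Let $A^g$ be a Gaussian matrix of the size of $A$. We pass from $\E\Phi_B(A^g)$ to $\Phi_B(A)$ by inserting $r_1,r_2,\dots$ in turn and averaging over the Gaussian rows that are left. Step $k$ multiplies the value by $\bar Y(r_k)$, where $\bar Y$ is a mixture of seminorms $Y_{A',B}$, normalized to have standard Gaussian mean one. By \eqref{eq:log} and \eqref{eq:mean}, uniformly in $B$,
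\[
\E\ln\Phi_B(A)=\ln\E\Phi_B(A^g)+o(n).
\]
Exchangeability of Gaussian rows gives $\E[\Phi(A^g)P_{A^g}]=\frac bnvP(K)$. So \eqref{eq:two} and Jensen's inequality yield
\begin{align*}
\ln\E\Phi_B(A^g)&\ge\ln v+\tfrac12\ip B{\tfrac bnP(K)}-C\|B\|^2,\\
\E\ln\Phi_B(A)&\le\ln v+\tfrac12\ip B{\bar P_0}+C\|B\|^2+o(n).
\end{align*}
Taking for $B$ a small constant multiple of $\frac bnP(K)-\bar P_0$ proves \eqref{eq:init}.

Let $P^{(k)}$ be the matrix $P_{A'}$, where $A'$ is $A$ with $r_k$ deleted. We apply Lemma \ref{lem:row} to $A'$ and $r_k$. Part i) and Burkholder's inequality give
\begin{equation}\label{eq:self}
\|P_A\|^2-\E\|P_A\|^2=O_*(n^{0.8}),\qquad\ip B{P_A-\bar P_k}=O_*(n^{0.8}),
\end{equation}
whenever $\|B\|_\op\le1$ and $(B,r_1,\dots,r_k)$ is independent of the later rows. For the first bound we used $\|P_A\|^2=\|P^{(k)}\|^2+2\ip{P^{(k)}}\Delta+\|\Delta\|^2$. Part ii) gives, in $L^2$,
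\[
\bar P_k-\bar P_{k-1}=-R_k+o(1),\qquad R_k:=\tfrac1m\E_k[P^{(k)}r_kr_k^TP^{(k)}],
\]
since $\|\E_{k-1}R_k\|\le m^{-1/2}$. We have $\E\|\diag R_k\|^2=O(1/n)$. By orthogonality of martingale increments,
\begin{equation}\label{eq:diag}
\E\|\diag(\bar P_k-\bar P_0)\|^2=o(n).
\end{equation}

We indicate the body by a superscript and put $x_k:=\ip{\bar P_k^K}{\bar P_k^L}/m\in[0,1]$. Let $P=P^{(k),K}$, and let $P'$ be $P^{(k),L}$ with the rows after the $k$th resampled. Then $\ip{R_k^K}{R_k^L}=m^{-2}\E_k\ip{Pr_k}{P'r_k}^2$. Using \eqref{eq:self} twice,
\[
\ip{Pr_k}{P'r_k}=\ip P{P'}+O_*(\sqrt n)=mx_k+O_*(n^{0.8}).
\]
The sum $\sum_{i\le k}\ip{\bar P^K_{i-1}}{\bar P^L_i-\bar P^L_{i-1}}$ is a martingale of size $O_*(n^{0.8})$, and so is the sum with $K$ and $L$ interchanged. Consequently, in $L^1$ and uniformly in $k$,
\[
x_k=x_0+\frac1m\sum_{i\le k}x_i^2+o(1).
\]
By \eqref{eq:init}, $x_0=\eps q+o(1)$ with $q=q(K,L)$. Gronwall's lemma gives
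\begin{equation}\label{eq:flow}
x_k=\frac{\eps q}{1-qk/n}+o(1)\qquad\text{in }L^1.
\end{equation}
For $K=L$ and $k=n-b$ this shows $\E q_A\le D\eps+o(1)$. By \eqref{eq:self}, the event $q_A\le2D\eps$ is overwhelming.

By parts i) and iii) of Lemma \ref{lem:row},
\[
(\E_k-\E_{k-1})\ln\Phi(A)=\frac1{2m}\bigl(\ip{\bar P_{k-1}r_k}{r_k}-\tr\bar P_{k-1}\bigr)+o(n^{-1/2})\qquad\text{in }L^2.
\]
The errors are martingale differences, so their sum tends to zero. The main terms are $O_*(n^{-1/2})$. Their conditional covariance for $K$ and $L$ is
\[
\frac{x_{k-1}}{2m}+\frac{\E\zeta^4-3}{4m^2}\ip{\diag\bar P^K_{k-1}}{\diag\bar P^L_{k-1}}.
\]
By \eqref{eq:init}, \eqref{eq:diag} and \eqref{eq:flow}, the sum over $k\le n-b$ is $\Gamma_\eps(K,L)+o(1)$ in $L^1$. The martingale central limit theorem \cite[Corollary 3.1]{HH} completes the proof.\hfill$\Box$

\section{Proof of Proposition \ref{prop:swap}}\label{sec:swap}

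We exchange one column at a time in \eqref{eq:ridge}. For typical normals $\theta$ this costs a relative error $O(1/n)$. The other normals are discarded with the help of a rough moment bound.

\subsection{A rough moment bound}

\begin{lemma}\label{lem:third}
Every hybrid $n\times N$ matrix $X'$ satisfies $\E V(X')^3\le\exp(n^{1/4+o(1)})v^3$.
\end{lemma}

\begin{proof}
The ratio $V(X')/v$ is a product of factors $Y_A(r)$ with hybrid rows $r$ and $m=n,\dots,1$. For $m<n^{1/4}$ we use $\E Y_A(r)^3\le n^2$, which follows from \eqref{eq:Y}.

Let $m\ge n^{1/4}$ and $\tau=t/\sqrt{1+t^2}$. By homogeneity, $\E\Psi(tr)=(1+t^2)^{-m/2}\E_\nu\prod_j\ell_j(u_j)$, where $\ell_j\phi$ is the density of $\sqrt{1-\tau^2}g+\tau r_j$. For Gaussian $r_j$ we have $\ell_j=1$. Otherwise Mehler's formula and Taylor expansion in $\tau$ give, for $|\tau|\le\frac12$,
\[
\ln\ell_j(x)=a_4\tau^4H_4(x)+a_6\tau^6H_6(x)+O\bigl(\tau^8(M+|x|)^{16}\bigr)
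\]
with bounded $a_4,a_6$. For the remainder, note that $\ell_j=\E e^{f(\tau)}$, where the first eight derivatives of $f$ are $O((M+|x|)^2)$.

Lemma \ref{lem:psi} i) gives $\E_\nu H_l(u_j)=-\E_\nu[\Pi_{jj}H_{l-1}'(u_j)]$. Since $\tr\Pi=m$ and $u$ is subgaussian, $\sum_j|\E_\nu H_l(u_j)|\le Cm\ln^2n$ for $l=4,6$. By Jensen's inequality,
\[
\E\Psi(tr)\ge(1+t^2)^{-m/2}\bigl(1-n^{o(1)}(mt^4+Nt^8)\bigr).
\]
This bound is trivial for $|\tau|>\frac12$. As in \eqref{eq:drift}, we get $\E Y_A(r)\le1+n^{o(1)}(m^{-1}+Nm^{-4})$. Talagrand's inequality and Gaussian concentration give $Y_A(r)-\E Y_A(r)=O_*(M/\sqrt m)$. Hence $\E Y_A(r)^3\le\exp(n^{1/4+o(1)}/m)$. Multiplying over $m$ proves the lemma.
\end{proof}

\subsection{The facet normals}

Let $\zeta'$ be an independent copy of $\zeta$. Put $\zn x^2:=\E[1-\cos x(\zeta-\zeta')]$ for $x\in\R$, and $\zn x^2:=\sum_i\zn{x_i}^2$ for vectors. The function $\zn\cdot$ is subadditive and $\zn x\le|x|$. Moreover $\zn x\ge|x|/2$ if $|x|_\infty\le c$. The characteristic function $\varphi$ of any entry of a hybrid matrix satisfies
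\begin{equation}\label{eq:cf}
|\varphi(x+iz)|\le e^{Cz^2}\min\bigl\{e^{-c\zn x^2},(1+c\varsigma^2x^2)^{-1/2}\bigr\},\qquad|z|\le1/M.
\end{equation}
For Gaussian entries this is clear. For $\zeta$, the first bound follows from $|\varphi(x+iz)|^2=\E[e^{-z(\zeta+\zeta')}\cos x(\zeta-\zeta')]$, and the second comes from the uniform summand.

Let $\lambda$ be the uniform probability measure on a sphere. The division of the sphere in the next proof is inspired by the compressible vectors and least common denominators of Rudelson and Vershynin \cite{RV}.

\begin{lemma}\label{lem:normals}
Let $Q\subset\R^N$ be a polytope of dimension at least $n$ and $X'$ a hybrid $n\times N$ matrix. For every Borel set $\mathcal B\subset\S^{n-1}$,
\[
\frac{\E\,\sa_{X'Q}(\mathcal B)}{\E\,\sa_{GQ}(\S^{n-1})}\le e^{Cn^{0.3}}\lambda\bigl(\mathcal B\cap\{|\theta|_\infty\le n^{-0.35}\}\bigr)+e^{-cn^{0.3}}.
\]
\end{lemma}

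\begin{proof}
Let $m=n-1$ and $S=S_Q$. By \eqref{eq:KR} the left side is $\int_{\mathcal B}\rho\,d\lambda$, where
\[
\rho(\theta)=\frac1{m!Z}\int\E\bigl[\det(X'^TX'|_F)\,\delta(X'^T\theta-u)\bigr]\,dS.
\]

\emph{Step 1: a crude bound.} If the coordinates of $X'^T\theta$ have densities at most $\Lambda$, then
\begin{equation}\label{eq:crude}
\rho(\theta)\le(CM^2\Lambda)^m.
\end{equation}
Indeed, the determinant is at most $(\|X'\|^2/m)^m\le(CM^2n)^me^{U/n}$, where $U$ is the sum of the squared Gaussian entries. The factor $e^{U/n}$ can be absorbed into the variance of these entries at a cost $C^N$, and the resulting densities $p_j$ are still at most $\Lambda$.

Write $1=\sum_{|T|=m}\det\Pi_{TT}$, a sum of principal minors. The coordinate projections $F\to\R^T$ and $F^\perp\to\R^{T^c}$ both have Jacobian $(\det\Pi_{TT})^{1/2}$. For generic $x\in\R^{T^c}$, the faces $F$ whose normal cone meets $\R^T+x$ project to a tiling of the projection of $Q$ to $\R^T$. That projection has volume at most $\mathcal V_m(Q)$. Bounding $p_j$ by $\Lambda$ for $j\in T$ and integrating over $x$, we get $\int\det\Pi_{TT}\prod_jp_j(u_j)\,dS\le\Lambda^m\mathcal V_m(Q)$. Summing over $T$ gives \eqref{eq:crude}.

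\emph{Step 2: dividing the sphere.} Let $\delta=n^{-0.45}$. Remove the largest coordinates of $\theta$ one by one, until the remaining part $\theta_I$, of length $\sigma$, satisfies $|\theta_I|_\infty\le\delta\sigma$ or $\sigma\le n^{-5}$. If $k$ coordinates have been removed, then $\sigma^2\le(1-\delta^2)^k$ and $k\le Cn^{0.9}\ln n$.

The set where $\sigma\le n^{-5}$ has measure at most $n^{-4n}$. We may always take $\Lambda=C/\varsigma$, because each coordinate of $X'^T\theta$ has an independent log-concave summand of variance at least $c\varsigma^2$. So this set contributes at most $n^{-n}$.

Otherwise write $\theta=\sigma(\hat\theta,z)$, where $\hat\theta\in\R^I$ is a unit vector with $|\hat\theta|_\infty\le\delta$, and $k\delta^2\le|z|^2\le n^{10}$. For fixed $I$,
\begin{equation}\label{eq:jac}
\lambda(d\theta)\le n^k\sigma^n\,dz\,\lambda(d\hat\theta).
\end{equation}
Let $R=n^{0.01}$ and $\mathcal P=\{t\in[0,n^{1.06}]:\zn{t\hat\theta}\le R\}$. Call $\hat\theta$ \emph{resonant} if $\mathcal P\not\subset[0,2R]$.

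Consider a product of the bounds \eqref{eq:cf} at the points $x=t\hat\theta_i$, with at most two factors omitted and with imaginary parts of bounded Euclidean norm. It is at most $Ce^{-cR^2}$ for $t\in[0,n^{1.06}]\setminus\mathcal P$. By concavity of the logarithm it is always at most $C(1+c\varsigma^2t^2\delta^2)^{-1/(4\delta^2)}$. Therefore
\begin{equation}\label{eq:off}
\text{the integral of such a product over $\{|t|\notin\mathcal P\}$ is $O(n^{-10})$.}
\end{equation}

\emph{Step 3: resonant directions.} Let $t_2=\max\mathcal P$, and let $t_1$ be the least $t>4R$ with $\zn{t\hat\theta}\le2R$. Then $c/\delta\le t_1\le t_2$. Two points of $\mathcal P$ differ by at most $4R$ or by at least $t_1$. By Fourier inversion and \eqref{eq:off}, we may take $\Lambda=CRt_2/(t_1\sigma)$ in \eqref{eq:crude}.

Write $\hat\theta=g/|g|$ with $g$ standard Gaussian. Since $|g|$ is independent of $\hat\theta$, we may restrict to $|g|\asymp\sqrt n$ at the cost of a factor two. Rounding $t_i/|g|$ to $a_i\in n^{-1/2}\mathbb Z$, we get $\zn{a_ig}\le CR$ for $i=1,2$. There are at most $n^3$ pairs $(a_1,a_2)$, and they satisfy $a_1\ge cn^{-0.05}$ and $1\le a_2/a_1\le Cn^{0.61}$.

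Fix such a pair. By Markov's inequality, with probability at least $c$ the variable $\eta=\zeta-\zeta'$ satisfies $|\eta|\asymp1$ and $\sum_i(2-\cos a_1\eta g_i-\cos a_2\eta g_i)\le CR^2$. By Fubini's theorem it suffices to bound the probability of this inequality for fixed $|\eta|\asymp1$. Counting intervals, the probability that both $a_1\eta g_i$ and $a_2\eta g_i$ lie within $x$ of $2\pi\mathbb Z$ is at most $C(1+1/a_1)(x^2+xa_1/a_2)$. Chernoff's bound with parameter $n/R^2$ then gives the probability bound
\[
\Bigl(Cn^{0.05}\Bigl(\frac{R^2}n+\frac R{\sqrt n}\,\frac{a_1}{a_2}\Bigr)\Bigr)^{n-k}.
\]
Its product with $(CM^2Ra_2/a_1)^m$ is at most $n^{-0.3n}$. By \eqref{eq:jac}, the factor $\sigma^{-m}$, the integral over $z$ and the choice of $I$ together cost $e^{o(n)}$. So resonant directions contribute at most $n^{-0.2n}$.

\emph{Step 4: non-resonant directions.} Let $y\in\R^I$ be hybrid, and let $\ell(y)=a_0+\ip ay$ with $a\perp\hat\theta$ and $a_0^2+|a|^2=1$. The function $f(x)=\E[\ell(y)^2\delta(\ip{\hat\theta}y-x)]$ has Fourier transform $\hat f(t)=\E[\ell(y)^2e^{it\ip{\hat\theta}y}]$. Let $|\operatorname{Im}t|=1$. For $|\operatorname{Re}t|\le2R$,
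\[
\hat f(t)=\E[e^{it\ip{\hat\theta}y}]\Bigl(\bigl(a_0+\sum_la_l\mathsf m_l\bigr)^2+\sum_la_l^2\mathsf v_l\Bigr)=e^{-t^2/2}\bigl(1+O(\delta^2|t|^4)\bigr),
\]
where $\mathsf m_l=it\hat\theta_l+O(|t\hat\theta_l|^3)$ and $\mathsf v_l=1+O(|t\hat\theta_l|^2)$ are the tilted mean and variance of $y_l$. For the other $t$ we expand $\ell^2$ and use \eqref{eq:off}. Fourier inversion gives $f(x)\le\phi(x)+C\delta^2e^{-|x|}$. Hence $f\le\phi*\varpi$, where $\varpi$ is a measure of mass at most $1+C\delta^2$ that does not depend on $\ell$.

Condition on the rows $r_i$ with $i\notin I$, and put $w=\sum_{i\notin I}z_ir_i$. Let the rows of $O$ form an orthonormal basis of $\hat\theta^\perp\subset\R^I$, and let $X_I'$ consist of the rows in $I$. On the event $X'^T\theta\perp F$, projecting $X'F$ along $(\hat\theta,0)$ multiplies its volume by $\sigma$. By Hadamard's inequality,
\[
\det(X'^TX'|_F)\le\sigma^{-2}\prod_{i\notin I}|r_i|^2\cdot\mathsf d^2,
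\]
where $\mathsf d$ is the determinant of $OX'_I$ on an $(m-k)$-dimensional subspace of $F$ orthogonal to these rows. The function $\mathsf d$ is affine in each column of $OX_I'$, and its Gaussian second moment is $(m-k)!$. Applying the bound on $f$ to one column after another, and then homogeneity, we obtain
\[
\rho(\theta)\le\sigma^{-m-2}\int\E\Bigl[\prod_{i\notin I}|r_i|^2\,\Psi(w+w')\Bigr]\varpi^{\otimes N}(dw').
\]
The Cauchy--Schwarz inequality, $\Psi\le1$ and \eqref{eq:decay} for the vector $w/|z|$ now give
\[
\rho(\theta)\le\sigma^{-m-2}n^{2k}\exp\bigl(Cn^{0.1}-cn\min\{|z|^2,1\}\bigr).
\]
Recall that $n|z|^2\ge kn^{0.1}$ and $k\ln n=o(n)$. By \eqref{eq:jac}, the directions with $|z|^2\ge n^{-0.7}$ contribute at most $e^{-cn^{0.3}}$ in total. For the others, $k\le n^{0.2}$, $|\theta|_\infty\le n^{-0.35}$ and $\rho(\theta)\le e^{Cn^{0.3}}$.
\end{proof}

\subsection{Exchanging one point}

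Let $J$ be either the set of all row indices or the set of the last $b$ ones, and put $\beta=|J|/n$. Let $\Omega$ be the set of $\theta\in\S^{n-1}$ with
\[
|\theta|_\infty\le n^{-0.35},\qquad\sum_{i\in J}\theta_i^6\le\frac{C_1\beta}{n^2},\qquad\zn{t\theta}\ge n^{0.33}\quad\text{for }n^{0.34}\le t\le n,
\]
where $C_1$ is a large absolute constant.

Write $\theta=g/|g|$. By Gaussian concentration of the $\ell_6$-norm, the second condition fails with probability at most $2e^{-c|J|^{1/3}}$. The Paley--Zygmund inequality gives $\Pro(\zn{xg_i}^2\ge c\min\{x^2,1\})\ge c$. By Chernoff's bound and a union bound over a grid of values of $x$, the third condition fails with probability at most $e^{-cn}$. Lemma \ref{lem:normals}, \eqref{eq:marg} and \eqref{eq:bar} therefore show that, for every hybrid matrix, the measure in \eqref{eq:ridge} satisfies
\begin{equation}\label{eq:bad}
\E\,\mu(\Omega^c\times\R)\le e^{-cn^{0.3}}v.
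\end{equation}

The next lemma is a two-dimensional relative of the $O(1/n)$ normal approximation for typical weighted sums due to Klartag and Sodin \cite{KS}.

\begin{lemma}\label{lem:edge}
Let $y,\tilde y$ be hybrid vectors of length at least $n$ whose laws agree outside $J$. Let $\theta,\theta'$ be elements of $\Omega$ padded with zeros. The coordinates of $\theta'$ in $J$ may be moved to the additional positions. Put $f(y)=|\ip\theta y-s|$, $f'(y)=|\ip{\theta'}y-s'|$ and $\eta=C\sqrt\beta+o(1)$. Then
\[
|\E f(y)-\E f(\tilde y)|\le\frac\eta n(1+|s|),\qquad|\E(ff')(y)-\E(ff')(\tilde y)|\le\frac\eta n(1+|s|)(1+|s'|).
\]
\end{lemma}

\begin{proof}
If $W$ has characteristic function $\psi$, then
\[
\E|W-s|=\frac1{2\pi}\int\frac{2\psi(0)-e^{-its}\psi(t)-e^{its}\psi(-t)}{t^2}\,dt.
\]
As a linear functional of $\psi$, this is bounded by $C(1+|s|)\|\psi\|_{C^2[-1,1]}+\int_{|t|\ge1}|\psi|t^{-2}dt$. We apply it in both variables to the difference of the characteristic functions of $y$ and $\tilde y$ at $\omega=t\theta+t'\theta'$.

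The first three moments of $\zeta$ are Gaussian. By telescoping and \eqref{eq:cf}, on a complex polydisc of radius $3$ around a real point $(t,t')$ this difference is at most
\[
Ce^{-c\zn\omega^2}\min\Bigl\{1,\sum_{i\in J}\omega_i^4\Bigr\}+C\sum_{i\in J}(\theta_i^4+\theta_i'^4).
\]
Since $\sum_Jx_i^4\le|x|(\sum_Jx_i^6)^{1/2}$, the last term is at most $C\sqrt\beta/n$. By Cauchy's estimates it suffices to show
\begin{equation}\label{eq:four}
\iint e^{-c\zn\omega^2}\min\Bigl\{1,\sum_{i\in J}\omega_i^4\Bigr\}\frac{dt\,dt'}{(1+t^2)(1+t'^2)}\le\frac\eta n.
\end{equation}

Let $T=cn^{0.35}$. For $|t|,|t'|\le T$ we have $\zn\omega\ge|\omega|/2$. Write $\omega=a\theta'+tx$ with $x=\theta-\ip\theta{\theta'}\theta'$. Then $|\omega|^2=a^2+t^2|x|^2$ and $1+t^2\le C(1+t'^2)(1+|\omega|^2)$. So this region contributes at most
\[
\frac{C\sqrt\beta}n\iint e^{-c(a^2+t^2|x|^2)}\frac{a^4+t^4|x|}{(1+t^2)^2}\,da\,dt\le\frac{C\sqrt\beta}n.
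\]

By symmetry it remains to consider $|t|\ge T$. Fix $t'$. On an interval of length $T$, the set $\{t:\zn\omega\le h\}$ has diameter at most $4h$, so the integral of $e^{-c\zn\omega^2}$ over the interval is bounded. Hence the part $|t'|\ge n^{0.32}$ contributes $O(T^{-2}n^{-0.32})$, and the part $|t|\ge n$ contributes $O(1/(Tn))$. In the rest, $\zn\omega\ge n^{0.33}-n^{0.32}$. All three parts are $o(1/n)$, which proves \eqref{eq:four}. The bound for $f$ alone follows in the same way with $t'=0$.
\end{proof}

\subsection{Conclusion of the proof}

Let $V$ be the volume for a hybrid matrix. Let $V'$ be either $V$ itself or the volume obtained when the rows in $J$ are replaced by new Gaussian rows. We change the laws of the entries in $J$ of one column of the first matrix.

Represent $V$ and $V'$ by \eqref{eq:ridge}, with measures $\mu$ and $\mu'$. For $\theta\notin\Omega$ replace the integrand by the constant $|s|$. In $L^2$ with respect to this column, this changes $V$ by at most $\mu(\Omega^c\times\R)$, and similarly for $V'$. Lemma \ref{lem:edge} applies to what is left. So $\E VV'$ changes by at most
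\[
\frac\eta n\E\bar V\bar V'+C\,\E\bigl[\bar V'\mu(\Omega^c\times\R)+\bar V\mu'(\Omega^c\times\R)\bigr].
\]
Since $\mu(\Omega^c\times\R)\le\bar V$, we get from \eqref{eq:bar}, Lemma \ref{lem:third} and \eqref{eq:bad}
\[
\E[\bar V'\mu(\Omega^c\times\R)]\le(\E\bar V'^2\bar V)^{1/2}\bigl(\E\,\mu(\Omega^c\times\R)\bigr)^{1/2}\le e^{-cn^{0.3}}v^2.
\]
Thus $\E VV'$ changes by at most $C\eta n^{-1}(\E V^2\,\E V'^2)^{1/2}+Ce^{-cn^{0.3}}v^2$. In the same way, $\E V$ changes by at most $C\eta n^{-1}\E V+Ce^{-cn^{0.3}}v$.

First let $J$ be the set of all rows and $V'=V$. By Proposition \ref{prop:gauss} with $k=0$, we have $\E V(G)^2\le Cv^2$. Any hybrid matrix $X'$ is reached from $G$ in $N\le Dn$ steps. Hence $\E V(X')\ge cv$ and $\E V(X')^2\le Cv^2$.

Now let $J$ be the set of the last $b$ rows, and pass from $X$ to $(A,G)$ column by column. The two choices of $V'$ show that
\[
|\E V(X)^2-\E V(A,G)^2|+|\E V(X)\Phi(A)-\E V(A,G)\Phi(A)|\le\bigl(C\sqrt\eps+o(1)\bigr)v^2.
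\]
Expanding the squares gives the last claim of Proposition \ref{prop:swap}.\hfill$\Box$

\end{document}
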